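# Probabilistic modeling over permutations for arbitrarily long data streams, without postselection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief about a hidden permutation of $n$ objects can be maintained by alternating random-transposition diffusion with Bayesian conditioning. Belis et al. encode the resulting posterior in a quantum state. Their cost bound grows exponentially with the number $T$ of observations, which confines them to $T=O(\log n)$. We remove this restriction for noisy observations of boundedly many objects. We assume that each round has at least a constant number $C$ of diffusion steps, and that observations of the same object are at least $Cn$ steps apart. The reported values are arbitrary. A unitary circuit of size $\mathrm{poly}(n,1/\epsilon)$, independent of $T$, then prepares the posterior state to error $\epsilon$ without postselection. This holds for every $T$ under the uniform prior, and for every prior after $O(n\log^2 n\log(n/\epsilon))$ diffusion steps. The method also encodes the square root of the posterior and gives a classical sampler. Reducing the spacing to $n^{1-\delta}$ makes the task NP-hard.

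## I. Introduction

Tracking and ranking problems require a probability distribution over the $n!$ arrangements of $n$ objects. Kondor, Howard and Jebara [2] and Huang, Guestrin and Guibas [3] update such a distribution by diffusion and conditioning. They make the computation feasible by discarding its high Fourier frequencies.

Belis, Crognaletti, Argenton, Grossi and Schuld [1] avoid this truncation by storing the posterior in quantum amplitudes. They block-encode both operations and amplify the branch on which all of them succeed. For $T$ rounds of $d$ diffusion steps with holding probability $p>1/2$, they bound the success probability below by $((2p-1)^{2d}p_{\rm cond})^T$, where $p_{\rm cond}$ depends on the data. This gives polynomial cost only for $T=O(\log n)$, and they ask for a tighter bound. Later circuits for the quantum Fourier transform over $\mathbb S_n$ [4, 5] lower the cost of one attempt but do not change its success probability.

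We give a different preparation whose cost has no dependence on $T$, $d$ or $p_{\rm cond}$ (Theorem 1). It applies to runs on which the circuit of [1] succeeds with probability at most $e^{O(n)}/n!$. The main step is to show that the *logarithm* of the posterior has an expansion in local terms that remains controlled as data arrive. A classical algorithm can therefore approximate the posterior within a factor $e^{\pm\epsilon}$, up to normalization, at all $n!$ permutations at once. We diffuse this approximation until it is uniform, and undo the diffusion unitarily.

*Earlier work.* Rebeschini and van Handel [6] control local marginals of filters on product spaces with weak local interactions. Here the state space is not a product, individual likelihoods may be strong, and the error must be global. Preservation of a weak Gibbs description under stochastic dynamics is studied in [7]. Our identity (A1) is an algebraic form of Broder's marking argument [8], and our sparsification is Maurey's empirical method [9]. Coherent samples were introduced in [10], and Layden et al. [11] prepare them from continuous flow models. Our reversal step is a discrete counterpart, built from the isometries used in quantum walks [12]. The entropy decomposition in App. C follows the strategy of Bauerschmidt and Bodineau [13].

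Our guarantees are asymptotic, with large constants. Unlike the construction in [1], they require noisy likelihoods and a condition on the observation schedule. Sec. V lists what remains open.

## II. Fundamentals

### A. The model

Let $\sigma(i)$ be the position of object $i$. We identify a transposition $\tau$ with the pair it exchanges, and write $f^\tau(\sigma)=f(\sigma\tau)$ and $\nabla_\tau f=f^\tau-f$. A function is *$S$-local* if it depends only on $\sigma|_S$.

The diffusion kernel $q$ has mass $p$ at the identity and mass $\gamma=(1-p)/\binom n2$ at each transposition. Since $q$ is a class function, convolution with it is
$$Qf=f+\gamma\sum_\tau\nabla_\tau f .$$
Put $\kappa=\gamma n=\Theta(1/n)$. The model of [1] is
$$h^{(t)}\propto L_t\cdot Q^d h^{(t-1)},\qquad t=1,\dots,T. \tag{1}$$
The likelihood $L_t$ equals $s$ on permutations consistent with the $t$-th partial assignment or partial ranking, and $1-s$ elsewhere. It is $S_t$-local for a nonempty set $S_t$ of at most $k$ objects. We rescale it to take values in $[1,r]$, where $r=s/(1-s)$. The algorithms use only this range and locality.

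For $v\ge0$, let $|\sqrt v\rangle$ be the unit vector proportional to $\sum_\sigma\sqrt{v(\sigma)}|\sigma\rangle$, with permutations in Lehmer code. Our targets are
$$|\psi^{(T)}\rangle\propto\sum_\sigma h^{(T)}(\sigma)|\sigma\rangle\qquad\text{and}\qquad|\sqrt{h^{(T)}}\rangle .$$
The first is the state constructed in [1].

The parameters $k\ge1$, $p\in(0,1)$ and $s\in(1/2,1)$ are fixed rationals, and $n$ is sufficiently large. Polynomials and the constants in $O(\cdot)$ and $\lesssim$ may depend on these parameters. Real numbers are rounded to polynomially many bits.

**Definition 1.** The data are *$C$-spaced* if $d\ge C$ and any two observations sharing an object are at least $Cn$ diffusion steps apart.

For example, each round may observe any $k$ objects not used in the preceding $\lceil n/2k\rceil$ rounds, with any $d\ge2kC$. The condition restricts which objects are observed, but not what is reported about them.

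### B. A multiplicative distance

For positive functions, let $D(u,v)=\operatorname{osc}\log(u/v)$, where $\operatorname{osc}=\max-\min$. This is Hilbert's projective metric. Since $Q$ preserves pointwise inequalities,
$$D(Qu,Qv)\le D(u,v),\qquad D(Lu,Lv)=D(u,v). \tag{2}$$
After normalization, $u/v$ lies between $e^{-D}$ and $e^{D}$. Hence
$$\big\||\sqrt u\rangle-|\sqrt v\rangle\big\|\le D(u,v)\qquad\text{if }D(u,v)\le1. \tag{3}$$

## III. Constructing the quantum model

**Theorem 1.** *There is a constant $C=C(k,p,s)$ and a threshold $m_*=\Theta(n\log^2n\log(n/\epsilon))$ with the following property. Let $2^{-n/6}\le\epsilon\le1/2$ and let the data be $C$-spaced. A randomized classical algorithm runs in time $\mathrm{poly}(n,1/\epsilon)$, independent of $d$ and $T$. With probability at least $1-2^{-n}$, it outputs a unitary circuit that prepares any chosen one of the following states, with clean ancillas, to error $\epsilon$ in norm:*

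*(a) $|\psi^{(T)}\rangle$ or $|\sqrt{h^{(T)}}\rangle$, for the uniform prior and every $T$;*

*(b) $|\psi^{(T)}\rangle$ or $|\sqrt{h^{(T)}}\rangle$, for every prior, including the identity prior of [1], if $dT\ge m_*$;*

*(c) $|\psi^{(T)}\rangle$, for the identity prior, if $dT\le n^{1-\delta}$ with $\delta>0$ fixed.*

### A. Modeling the logarithm

We represent a belief, up to normalization, as
$$v=e^{\Phi}\prod_b\ell_b . \tag{4}$$
Each factor $\ell_b$ is the exactly diffused likelihood of one recent observation. By spacing, these factors involve disjoint sets of objects. The function $\Phi$ is a sum of small local terms. It accounts for older observations and for interactions between observations.

### B. Diffusion and conditioning

Conditioning appends a factor to (4). Diffusion replaces each $\ell_b$ by $Q\ell_b$ and $\Phi$ by an explicit series, from which we sample polynomially many terms. Once a factor is nearly constant, its logarithm moves into $\Phi$.

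Put $\zeta=\epsilon/n^5$. A *run* is a stretch of at most $n^3$ diffusion steps of the data, with its observations, read forward or backward and started from the constant function.

**Claim 1 (Pointwise filtering).** *Along any run, representations (4) can be computed and evaluated in time $\mathrm{poly}(n,1/\epsilon)$. Conditioning is exact, and every diffusion step $v\mapsto v'$ satisfies $D(v',Qv)\le4\zeta$. Each representation changes by at most a constant factor under a transposition.*

**Claim 2 (Return to uniform).** *Let $v_0$ be one of these representations or its square. In time $\mathrm{poly}(n,1/\epsilon)$ one can compute representations $v_1,\dots,v_M$, with $M=O(n\log(n/\epsilon))$, such that*
$$D(v_{j+1},Qv_j)\le4\zeta,\qquad D(v_M,1)\le\epsilon/8 .$$

The two computations fail with total probability at most $2^{-n}$. The proofs are in Apps. A and B.

### C. Scalability: forgetting the prior

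**Claim 3 (Forgetting).** *After any $m_*$ consecutive diffusion steps, with their observations, the posterior from any prior is within $D\le\epsilon/16$ of the posterior from the uniform prior.*

The proof is in App. C.

### D. Reversing the diffusion

**Claim 4 (Coherent reversal).** *If $v>0$ can be evaluated in polynomial time, a polynomial-size unitary circuit maps $|\sqrt{Qv}\rangle|0\rangle$ to $|\sqrt v\rangle|0\rangle$.*

*Proof.* Let $g$ range over the support of $q$. Controlled on $|y\rangle$, prepare
$$\sum_g\sqrt{q(g)v(yg)/(Qv)(y)}\,|g\rangle$$
in the second register. These $\binom n2+1$ amplitudes can be computed and uncomputed reversibly. Next apply $|y,g\rangle\mapsto|yg,g\rangle$. The result is proportional to
$$\sum_{y,g}\sqrt{q(g)v(yg)}\,|yg,g\rangle=\sum_x\sqrt{v(x)}|x\rangle\otimes\sum_g\sqrt{q(g)}|g\rangle .$$
The second factor is a known state and can be returned to $|0\rangle$. ∎

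*Proof of Theorem 1.* For (a) and (b), apply Claim 1 to the last $\min(dT,m_*)$ steps. By (2) and Claim 3, its output $\tilde h$ satisfies
$$D(\tilde h,h^{(T)})\le\epsilon/16+4\zeta m_*\le\epsilon/8. \tag{5}$$
Apply Claim 2 with $v_0=\tilde h^2$ or $v_0=\tilde h$, according to the target. Prepare the uniform superposition, which is a product state in Lehmer code. Then apply Claim 4 for $v_{M-1},\dots,v_0$. By (3) and unitarity, the error is at most $\epsilon/8+4M\zeta+\epsilon/4\le\epsilon/2$. This leaves room for gate approximation. Part (c) is proved in App. D. ∎

## IV. Using the quantum model

### A. Generative modeling

Measuring $|\sqrt{h^{(T)}}\rangle$ samples the posterior (1) itself. The Born encoding in [1] instead diffuses amplitudes, and so defines a different model. Posterior samples are also available classically, with no restriction on $T$.

**Claim 5 (Classical sampling).** *Let the data be $C$-spaced, and let the prior be uniform or an explicit list of weighted permutations. For every $T$, one can sample $h^{(T)}$ within total variation $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the length of the list.*

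*Proof.* In cases (a) and (b), start from a uniform permutation and use the transition probabilities $q(g)v_j(yg)/(Qv_j)(y)$, which carry $Qv_j$ to $v_j$.

Otherwise $m=dT<m_*$. Let $\Lambda_j$ be the likelihood applied after step $j$, or $1$ if there is none. Claim 1, run backward, gives $\tilde\beta_m=1$ and functions with $D(\tilde\beta_j,Q(\Lambda_{j+1}\tilde\beta_{j+1}))\le4\zeta$. Draw $X_0$ proportionally to $h^{(0)}\tilde\beta_0$, and move from $X_j$ to $X_jg$ proportionally to $q(g)(\Lambda_{j+1}\tilde\beta_{j+1})(X_jg)$. Telescoping shows that each path has its posterior probability within a factor $e^{\pm4m\zeta}$. ∎

### B. Comparison with amplitude amplification

From the identity prior, the circuit of [1] succeeds with probability $p_{\rm tot}=\|u\|_2^2$. Here $u$ is the unnormalized posterior with likelihood values $s$ and $1-s$, so $\|u\|_1\le1$. In case (b), Claim 1 and (5) give $\max h^{(T)}/\min h^{(T)}\le e^{O(n)}$. Therefore
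$$p_{\rm tot}\le\max h^{(T)}\le e^{O(n)}/n! .$$
No tighter analysis of that circuit can therefore give Theorem 1(b).

Conversely, $u$ is the expectation of a path weight in $[0,1]$ times the basis vector at the path's endpoint. The average of $N$ simulated paths has mean squared error at most $1/N$. So whenever $p_{\rm tot}$ is inverse polynomial, a sparse approximation of the state can already be found classically.

### C. The role of spacing

**Claim 6 (Linear spacing is nearly optimal).** *Fix $\delta\in(0,1)$. Consider pairwise comparisons, the uniform prior and $d=\lceil n^{1-\delta}\rceil$. If either target state can always be prepared to error $1/10$ in time $\mathrm{poly}(n,T)$, then $\mathrm{NP}\subseteq\mathrm{BQP}$.*

The proof is in App. D.

## V. Discussion

For spaced noisy data, the length of the stream is no obstacle to preparing the posterior state. Claim 5 shows that posterior sampling is also classically easy here. An exponential quantum advantage would have to come from another use of the state, such as Fourier sampling.

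*Open cases.* For the identity prior, Theorem 1 leaves out the range $n^{1-\delta}<dT<m_*$, and it provides the square-root state only from $m_*$ onward. For fixed $\epsilon$, App. D narrows the missing range for $|\psi^{(T)}\rangle$ to between $\Omega(n)$ and $O(n\log^3n)$. We also do not treat hard likelihoods ($s=1$), or independently chosen objects, which occasionally violate the spacing condition.

## Appendix A: Details on the diffusion operation

### 1. Local functions

For a set $R$ of objects and $1\le l\le n-|R|$, define the *rank swap* $f^{(i,l,R)}(\sigma)=f(\sigma\,(i\,j))$. Here $j$ is the object in the $l$-th smallest position outside $\sigma(R)$, and $(i\,i)$ is the identity. Summing over $l$ is the same as summing over $j\notin R$. If $f$ is $(R\cup\{i\})$-local, each $f^{(i,l,R)}$ is $R$-local.

For $S$-local $f$, this gives
$$Qf=\Big[1-\gamma\tbinom{|S|}2-\gamma|S|(n-|S|+1)\Big]f+\gamma\sum_{\tau\subset S}f^\tau+\gamma\sum_{i\in S}\sum_{l=1}^{n-|S|+1}f^{(i,l,S\setminus i)} . \tag{A1}$$
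For $|S|\le n/4$ this is a convex combination, in which each object leaves the support with weight at least $3\kappa/4$. Iterating it gives, for $|S|\le k$,
$$\operatorname{osc}Q^jf\le ke^{-\kappa j/2}\operatorname{osc}f. \tag{A2}$$

### 2. Weighted expansions

Set
$$B=2k^2r^2,\qquad K=2^{k+1}k,\qquad Z=e^{3KB},\qquad\eta(j)=Be^{-\kappa j/2}.$$
The *age* of an object is the number of diffusion steps since its last observation, or $\infty$ if there was none. An integer $J=\Theta(n)$ will be chosen in App. B. Objects of age below $J$ are *hot*, and their observation sets are the *blocks* $b$ in (4). Every other object forms a *cold* singleton. Blocks and singletons are called *cells*, and $c(i)$ denotes the cell of $i$.

Each factor $\ell_b$ will have the form $Q^jL$ or $Q^{j'}[(Q^jL)^2]$, with age $j$ or $j+j'$ respectively. By (A2),
$$1\le\ell_b\le r^2,\qquad\operatorname{osc}\ell_b\le\eta_b:=\eta(\text{age of }b).$$

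A cell of age $j$ has price
$$z_c=Z\exp\Big(-K\kappa\sum_{0\le i<j}\eta(i)\Big)\quad\text{if hot},\qquad z_c=\min\{Z,e^{\kappa(j-J)/8}\}\quad\text{if cold}.$$
All prices lie in $[1,Z]$, and $Z$ does not depend on $J$. The falling price of a block will compensate for the growth caused by its factor.

A *term* is a function $wf$, with $w\in\mathbb R$ and $|f|\le1$, together with a support $S$ for which $f$ is $S$-local and a length $\nu\ge1$. Its price is
$$\omega=2^{\nu+|S|}\prod_{c\cap S\ne\emptyset}z_c .$$
Multiplying terms unites their supports and adds their lengths. For a formal sum $F$ of terms, put
$$\|F\|=\sum|w|\omega,\qquad\|F\|_c=\sum_{S\cap c\ne\emptyset}|w|\omega .$$
Then $\sup|F|\le\|F\|$, and
$$\|FG\|\le\|F\|\|G\|,\qquad\|FG\|_c\le\|F\|_c\|G\|+\|F\|\|G\|_c. \tag{A3}$$

The terms of $\Phi$ will always have $1\le|S|\le n/4$. Call $A_c=\|\Phi\|_c$ the *load* of $c$. Write $A=\max_cA_c$ and $\bar A=\frac1n\sum_iA_{c(i)}$. Let $\rho$ be the fraction of hot objects, and let $\chi_c$ indicate that $c$ is hot.

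### 3. One exact step

Expand $Y_\tau=\nabla_\tau\Phi$ by replacing each term whose support meets $\tau$ with the two terms $wf^\tau$ and $-wf$. Both have support $S\cup\tau$ and unchanged length.

If $\tau$ meets $b$, regard $\xi_{b\tau}=\ell_b^\tau/\ell_b-1$ as one term with coefficient $\eta_b$, support $b\cup\tau$ and length one. Otherwise $\xi_{b\tau}=0$. Put $X_\tau=\xi_{b\tau}\xi_{b'\tau}$ if $\tau$ joins distinct blocks $b,b'$, and $X_\tau=0$ otherwise. Define
$$\Xi_\tau=\sum_b\xi_{b\tau}+X_\tau,\qquad W=\gamma\sum_\tau\big[\Xi_\tau+(1+\Xi_\tau)(e^{Y_\tau}-1)\big],\qquad W_b=\gamma\sum_\tau\xi_{b\tau}.$$

Since $v^\tau/v=(1+\Xi_\tau)e^{Y_\tau}$, we have $Qv=(1+W)v$. Likewise $Q\ell_b=(1+W_b)\ell_b$. Thus $Qv=e^{\Phi'}\prod_bQ\ell_b$, where $\Phi'=\Phi+\log(1+W)-\sum_b\log(1+W_b)$. Rearranging,
$$\Phi'=Q\Phi+\gamma\sum_{b,\tau}\xi_{b\tau}Y_\tau+\gamma\sum_\tau N_\tau+\mathcal R(W)-\sum_b\mathcal R(W_b), \tag{A4}$$
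with
$$N_\tau=X_\tau(1+Y_\tau)+(1+\Xi_\tau)(e^{Y_\tau}-1-Y_\tau),\qquad\mathcal R(x)=\log(1+x)-x .$$

Expand $Q\Phi$ by (A1), and the analytic functions by their power series. In the second summand, call a contribution $w\,\xi_{b\tau}\nabla_\tau f$ *near* if $b$ meets the support $S$ of $f$, and *far* otherwise. For near contributions, rewrite the sum over $\tau=(i\,j)$, with $i\in b$ and $j\notin S\cup b$, using rank swaps with $R=S\cup b$. Every near term then has support $S\cup b$.

**Lemma 1.** *There are $\delta_0>0$ and $C_1\ge1$, depending only on $k$ and $r$, with the following property. Advance all ages and prices by one step, keeping the cells fixed. If $A+\rho\le\delta_0$, then*
$$\|\Phi'\|_c\le(1-\kappa/8)A_c+C_1\kappa\,(A^2+\rho+\chi_c\bar A).$$

*Proof.* Put $A_c^+=\sum_{S\cap c\ne\emptyset}|S||w|\omega$, summed over the terms of $\Phi$. Note that $A_c^+\ge A_c$.

*Main part.* Consider the descendants of one term $wf$ in $Q\Phi$ and among the near contributions. They meet only cells that $S$ meets. Let $\omega'$ be the price of the original term after the step, so that
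$$\omega'\le\omega\exp\Big(\kappa|S|/8-K\kappa\sum_{b\cap S\ne\emptyset}\eta_b\Big).$$
The last sum in (A1) has total weight at least $\frac34\kappa|S|$, and its terms have price at most $\omega'/2$. Each block meeting $S$ produces at most $2kn$ near terms, with coefficient $\pm\gamma\eta_bw$ and price at most $2^k\omega'$. The descendants therefore have total norm at most
$$|w|\omega'\Big(1-\tfrac38\kappa|S|+K\kappa\sum_{b\cap S\ne\emptyset}\eta_b\Big)\le|w|\omega\,e^{-\kappa|S|/4}\le|w|\omega\,(1-\kappa|S|/5),$$
where we used $\kappa|S|\le1$. Their total contribution to $\|\Phi'\|_c$ is at most
$$A_c-\kappa A_c^+/5. \tag{A5}$$

*Remainder.* No price increases by more than a factor $e^{\kappa n/8}\le2$, so we may use the old prices. The implied constants below depend only on $k$ and $r$.

A far term has support $S\cup b$ and uses a transposition joining $S$ to $b$. For each original term there are at most $\rho n|S|$ such transpositions, and at most $k|S|$ for a given $b$. Since $\sum|S||w|\omega\le n\bar A$, the far terms contribute $\lesssim\kappa(\rho A_c^++\chi_c\bar A)$.

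At most $n|S|$ transpositions meet $S$, and adding an object to a support multiplies its price by at most $2Z$. Hence
$$\|Y_{(ij)}\|\lesssim A_{c(i)}+A_{c(j)},\qquad\sum_{\tau\cap c=\emptyset}\|Y_\tau\|_c\lesssim nA_c^+ .$$
Restricted to transpositions of two hot objects, the last sum is $\lesssim\rho nA_c^+$.

The expansions $\Xi_\tau$ and $X_\tau$ have bounded norm, and have no load on $c$ unless $\tau$ meets $c$. The first vanishes unless $\tau$ contains a hot object, and the second unless it contains two. At most $kn$ transpositions meet $c$, and at most $k\rho n$ of these contain two hot objects. If $c$ is cold, at most $\rho n$ of them contain a hot object.

Take $\delta_0$ small enough that $\|Y_\tau\|\le1$. Splitting each sum according to whether $\tau$ meets $c$, and using (A3), gives
$$\Big\|\gamma\sum_\tau N_\tau\Big\|_c\lesssim\kappa\big[\rho+A^2+(\rho+A)A_c^+\big],$$
$$\|W\|\lesssim\rho+\bar A,\qquad\|W\|_c\lesssim\kappa(\chi_c+\rho+A+A_c^+).$$
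For small $\delta_0$ we have $\|W\|\le1/2$, so $\|\mathcal R(W)\|_c\lesssim\|W\|\|W\|_c$.

Finally, $\|W_b\|\lesssim\kappa$, and $\|W_b\|_c\lesssim\gamma$ for $c\ne b$. Thus $\sum_b\|\mathcal R(W_b)\|_c\lesssim\kappa^2$. This sum is $\lesssim\kappa\rho$, because it is empty unless $\rho\ge1/n$.

All the series converge absolutely, and the whole remainder contributes
$$\lesssim\kappa\big[(A+\rho)A_c^++A^2+\rho+\chi_c\bar A\big].$$
For small $\delta_0$, the first summand contributes at most $\frac3{40}\kappa A_c^+$. Adding (A5) proves the lemma. ∎

### 4. Sparsification

Suppose that all loads of $\Phi$ and $\Phi'$ are at most $1/2$. The absolute coefficients of $\Phi'$ then have sum $\Sigma\le n$. Indeed, terms with nonempty support contribute at most $n/2$. Those with empty support come only from the convex combinations (A1), and contribute at most $\|\Phi\|\le n/2$.

Put $\Omega=n/\zeta$. Call a term *retained* if its support is nonempty and its price is at most $\Omega$. Removing the other terms changes $\Phi'$ by a constant plus a function bounded by $n/\Omega=\zeta$. A retained term has $\nu+|S|\le\log_2\Omega\le n/4$, since $\epsilon\ge2^{-n/6}$.

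Cut every power series at order $\log_2\Omega$, which removes no retained term. Then (A4) is a polynomial-size formula of sums and products over explicit lists; let $\Sigma$ now refer to this formula. Evaluating it on absolute coefficients gives the total weight of every subformula. We can therefore draw a term with probability $|w|/\Sigma$, by choosing summands in proportion to their weights and sampling factors independently.

Draw $N=\lceil n^4\Omega^2/\zeta^2\rceil$ terms. Keep the retained ones, each with coefficient $\operatorname{sign}(w)\Sigma/N$. This estimates each of the $n!$ values and each load of the retained sum without bias, as an average of variables bounded by $n\Omega$. By Hoeffding's inequality, all errors are at most $\zeta$, except with probability $2(n!+n)e^{-n^2/2}$.

Thus sparsification **increases each load by at most $\zeta$ and moves the representation by at most $4\zeta$ in $D$**.

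The stored terms remain easy to evaluate. Each is a product of at most $\log_2\Omega$ elementary factors read from the tables $\ell_b$, which have at most $n^k$ entries. Each factor is composed with at most one swap or rank swap per elapsed step.

## Appendix B: Details on the conditioning operation

### 1. The invariant

Choose $a>0$ with $2a\le\delta_0$ and $(24C_1+k)\sqrt a\le1/8$. Set
$$e^{\theta/8}=\max\{Z,\,2^{k+4}B/a\},\qquad J=\lceil\theta/\kappa\rceil .$$
Since $J=O(n)$, we can choose the spacing constant $C$ so that $Cn>4J$ and $k(4J/d+1)\le a^2n$ for all $d\ge C$.

For a cell of age $j$, define
$$A^*(j)=\frac a8\quad\text{if hot},\qquad A^*(j)=\frac a4e^{-\kappa(j-J)/8}+\frac{a^{3/2}}2\quad\text{if cold}.$$
For $\mu\in\{1,2\}$, a representation satisfies $\mathrm I(\mu)$ if every load is at most $\mu A^*$ and at most $a^2n$ objects have age below $2J$. Cells of age at least $2J$ have price $Z$ and $A^*\le a^{3/2}$. So $\mathrm I(\mu)$ implies
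$$A\le a,\qquad\rho\le a^2,\qquad\bar A\le3a^{3/2}.$$
We check that each operation preserves the load bounds.

*Diffusion.* Lemma 1, sparsification and $\zeta\le\kappa a^2$ give
$$A_c^{\rm new}\le(1-\kappa/8)A_c+\frac\kappa8\Big(\frac12+24C_1\chi_c\Big)a^{3/2}.$$
By the choice of $a$, this preserves both the hot and the cold bounds.

*Dissolving a block.* When a block reaches age $J$, split it into singletons of price one. No term increases in price. Remove $\ell_b$ from (4) and add $\log(\ell_b/\min\ell_b)$ to $\Phi$, as a term of support $b$, length one and coefficient $\eta(J)$. Its norm is at most $2^{k+1}\eta(J)\le a/8$. Each new singleton therefore has load at most $\mu a/4\le\mu A^*(J)$.

*Conditioning.* By spacing, all objects in $S_t$ have age at least $2J$. Merge them into a block of price $Z$ with factor $L_t$. No term increases in price, and the new load is at most $\mu ka^{3/2}\le\mu a/8$.

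### 2. Proofs of Claims 1 and 2

A run starts with $\Phi=0$ and all ages infinite. The choice of $C$ bounds the number of young objects, so $\mathrm I(1)$ holds throughout. Also $|\nabla_\tau\log v|\le4\log r+2A$. Together with App. A, this proves Claim 1.

Squaring a representation doubles $\Phi$ and squares its factors, so the square satisfies $\mathrm I(2)$. Starting from any representation satisfying $\mathrm I(2)$, continue diffusing without observations. After $J$ steps no blocks remain. Lemma 1 with $\rho=0$ and $C_1a\le1/16$ then gives $A^{\rm new}\le(1-\kappa/16)A+\zeta$. After $J+j$ steps,
$$A\le e^{-\kappa j/16}+16\zeta/\kappa. \tag{B1}$$
Take $M=J+\lceil16\kappa^{-1}\log(16n/\epsilon)\rceil$. Then $D(v_M,1)\le\|\Phi\|\le nA\le\epsilon/8$, which proves Claim 2. A union bound over the $O(n^3)$ sparsifications gives the stated failure probability. ∎

## Appendix C: Forgetting the prior

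### 1. A logarithmic Sobolev inequality

Normalize positive functions to be probability distributions. For $g\ge0$, put
$$I_v(g)=\gamma\sum_\tau\mathbb E_v(\nabla_\tau g)_+^2 .$$
Let $\mathsf S(v)$ be the least constant such that $\operatorname{Ent}_v(g^2)\le\mathsf S(v)I_v(g)$, where $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. If the ratios $v^\tau/v$ are bounded, dropping the positive part changes $I_v$ by at most a constant factor.

We use three known facts.

1. The uniform distribution has $\mathsf S(1)=O(n\log n)$ [14, 15].
2. A distribution whose least mass is $\mu_*<1/2$ satisfies $\operatorname{Ent}(g^2)\le\frac{\log(1/\mu_*-1)}{1-2\mu_*}\operatorname{Var}g$ [14, Thm. A.1].
3. The Holley–Stroock comparison gives $\mathsf S(u)\le e^{D(u,v)}\mathsf S(v)$ [16].

**Lemma 2.** *Suppose that $\log v$ is a constant plus a sum of terms with $\max_i\sum_{S\ni i}|S||w|\le\lambda=O(1)$. Then*
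$$\mathsf S(v)\le(1+O(\lambda/n))\,\mathsf S(Qv)+O(\log n).$$

*Proof.* Put $v'=Qv$ and $P(y,x)=q(y^{-1}x)v(x)/v'(y)$, so that $v'P=v$. The ratios $R_\tau=v^\tau/v$ and $v'/v$ are bounded above and below. Hence $P(y,y\tau)=\Theta(\gamma)$ and $P(y,y)=\Theta(1)$.

With $G=\sqrt{P(g^2)}$, the entropy chain rule and fact 2 give
$$\operatorname{Ent}_v(g^2)=\operatorname{Ent}_{v'}(G^2)+\mathbb E_{y\sim v'}\operatorname{Ent}_{P(y,\cdot)}(g^2)\le\mathsf S(v')I_{v'}(G)+O(\log n)I_v(g).$$
It remains to prove $I_{v'}(G)\le(1+O(\lambda/n))I_v(g)$.

Define
$$H_{\tau\tau'}=\frac\lambda n+\sum_{S\cap\tau\ne\emptyset,\ (S\cup\tau)\cap\tau'\ne\emptyset}|w| .$$
Then $|\nabla_{\tau'}R_\tau|\lesssim H_{\tau\tau'}$. The row sums of $H$ are $O(n\lambda)$, because at most $(|S|+1)n$ transpositions meet $S\cup\tau$. So are its column sums. The at most $2n$ transpositions meeting $\tau'$ contribute $O(\lambda)$ each, and for the others $S$ must meet $\tau'$.

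Fix $y$ and $\tau$, and put $y'=y\tau$. Consider the distributions $\mu'(x)=P(y',x)$ and $\mu(x)=P(y,x\tau)$. Since $q$ is a class function, $\mu=\mu'R_\tau/\mathbb E_{\mu'}R_\tau$. Therefore
$$|(\mu-\mu')(y'\tau')|\lesssim\gamma\Big(H_{\tau\tau'}+\gamma\sum_{\tau''}H_{\tau\tau''}\Big)\lesssim\gamma H_{\tau\tau'} . \tag{C1}$$

In the corresponding $L^2$ norms, $G(y')=\|g\|_{\mu'}$ and $G(y)=\|g^\tau\|_\mu$. The triangle inequality gives $(\|g\|_\mu-G(y))_+^2\le P[(\nabla_\tau g)_+^2](y)$. Put $U=(G(y')-G(y))_+$. Convexity of $x\mapsto x_+^2$ now gives
$$U^2\le P[(\nabla_\tau g)_+^2](y)+2U\big|\|g\|_{\mu'}-\|g\|_\mu\big| . \tag{C2}$$

Assume $U>0$, and write $\Delta_{\tau'}=|\nabla_{\tau'}g(y')|$. Since $\mu-\mu'$ has total mass zero, (C1) implies
$$\big|\|g\|_{\mu'}-\|g\|_\mu\big|\lesssim\frac\gamma{G(y')}\sum_{\tau'}H_{\tau\tau'}\big(g(y')\Delta_{\tau'}+\Delta_{\tau'}^2\big).$$
We have $U\le G(y')$ and $g(y')\lesssim G(y')$. So the last term of (C2) is $\lesssim\gamma\sum_{\tau'}H_{\tau\tau'}(U^2+\Delta_{\tau'}^2)$.

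Multiply (C2) by $\gamma v'(y)$ and sum over $y$ and $\tau$. Using $v'P=v$, $v'(y)\lesssim v(y')$, and the row and column bounds, we obtain
$$I_{v'}(G)\le I_v(g)+O(\lambda/n)\big(I_{v'}(G)+I_v(g)\big).$$
This is the required estimate. ∎

**Lemma 3.** *A representation $v_0$ satisfying $\mathrm I(2)$ has $\mathsf S(v_0)=O(n\log^2n)$.*

*Proof.* Take the sequence $v_0,\dots,v_M$ from App. B with $\epsilon=1/2$, so that $M=O(n\log n)$. Lemma 2 applies to $v_j$ with $\lambda_j\le2k\log r+a$ for $j<J$, and with $\lambda_j$ bounded by (B1) afterward. Thus $\sum_j\lambda_j=O(n)$. By fact 3,
$$\mathsf S(v_j)\le e^{4\zeta+O(\lambda_j/n)}\,\mathsf S(v_{j+1})+O(\log n).$$
The product of the multipliers is bounded. Facts 1 and 3 give $\mathsf S(v_M)=O(n\log n)$, and the lemma follows. ∎

### 2. Proof of Claim 3

Consider $m=m_*$ steps, with $m$ even, and use the notation $\Lambda_j$ of Claim 5. Set
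$$u_0=1,\qquad u_j=\Lambda_jQu_{j-1},\qquad\beta_m=1,\qquad\beta_{j-1}=Q(\Lambda_j\beta_j).$$
Under the uniform prior, the posterior path $X_0,\dots,X_m$ is a Markov chain with marginals $\pi_j\propto u_j\beta_j$.

Apply Claim 1 forward and backward with $\epsilon=1/2$. It shows that $\pi_j$ is within $D\le1$ of a product of two representations satisfying $\mathrm I(1)$. In this product, give each object the smaller of its two ages. By spacing, no object has both ages below $2J$. Hence the blocks are disjoint, no term increases in price, and at most $a^2n$ objects have age below $2J$. A block has load at most $a/8+ka^{3/2}\le a/4$, and a cold cell has load at most $2A^*$. So the product satisfies $\mathrm I(2)$, and Lemma 3 gives
$$\mathsf S(\pi_j)=O(n\log^2n)\qquad\text{for all }j.$$

The forward and backward transition probabilities from $y$ to $yg$ are proportional to $q(g)(\Lambda_{j+1}\beta_{j+1})(yg)$ and $q(g)u_j(yg)$, respectively. By the bounded ratios in Claim 1, both are $\Theta(q(g))$. It follows that $\pi_{j+1}=\Theta(\pi_j)$. The bounded ratios also give $\min\pi_j\ge e^{-O(n)}/n!$.

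Fix $x$. Let $g_j(y)=\Pr(X_0=x\mid X_j=y)/\pi_0(x)$ and $V_j=\mathbb E_{\pi_j}g_j^2$. Then $\mathbb E_{\pi_j}g_j=1$ and $g_{j+1}(X_{j+1})=\mathbb E[g_j(X_j)\mid X_{j+1}]$. Hence
$$V_j-V_{j+1}=\mathbb E\operatorname{Var}\big(g_j(X_j)\mid X_{j+1}\big)\gtrsim I_{\pi_j}(g_j)\gtrsim\frac{V_j\log V_j}{n\log^2n}.$$
For the first inequality, write the variance as a sum over pairs of outcomes, and keep the pairs in which one outcome is the holding step. The second uses Jensen's inequality in the form $\operatorname{Ent}(g_j^2)\ge V_j\log V_j$.

Consequently $\log V_{j+1}\le\big(1-\Omega(1/(n\log^2n))\big)\log V_j$, while $\log V_0=O(n\log n)$. A sufficiently large constant in $m_*$ gives $V_{m/2}-1\le\epsilon/50$.

The same argument, run backward, applies to the density $g'_j=\Pr(X_m=y\mid X_j=\cdot)/\pi_m(y)$. The Markov property and Cauchy–Schwarz give
$$\left|\frac{\Pr(X_m=y\mid X_0=x)}{\pi_m(y)}-1\right|=\left|\mathbb E_{\pi_{m/2}}(g_{m/2}-1)(g'_{m/2}-1)\right|\le\frac\epsilon{50}.$$
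The posterior from any prior is a mixture of the laws $\Pr(X_m=\cdot\mid X_0=x)$. It is therefore within $D\le\epsilon/16$ of $\pi_m$. ∎

## Appendix D: Short runs and hardness

### 1. Proof of Theorem 1(c)

Let $m=dT\le n^{1-\delta}$. By spacing, the sets $S_t$ are disjoint. Write the unnormalized posterior as $u=\sum_lu^{[l]}$, where $u^{[l]}$ collects the paths with exactly $l$ transpositions. Let $w_0$ be the weight of the constant path, so that $\|u\|_2\ge w_0$.

A path with $l$ transpositions changes at most $2l$ likelihood values relative to the constant path. If $\mathsf A$ is the adjacency operator of the transposition graph, then entrywise
$$0\le u^{[l]}\le w_0\binom ml(r^2\gamma/p)^l\,\mathsf A^l\delta_{\rm id}.$$

The number $\|\mathsf A^l\delta_{\rm id}\|_2^2$ counts closed walks of length $2l$. Such a walk merges cycles $l$ times and splits them $l$ times. It stays within distance $l$ of the identity, where at most $\binom{l+1}2\le l^2$ transpositions split a cycle. So there are at most $4^l(n^2/2)^ll^{2l}$ such walks. Using $\binom ml\le(em/l)^l$, we get
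$$\|u^{[l]}\|_2\le w_0(C_2m/n)^l$$
for a constant $C_2$.

Truncate at $l_0=\lceil2\log(8/\epsilon)/(\delta\log n)\rceil$. The normalized vector changes by at most $\epsilon/4$. At most $n^{4l_0}=\mathrm{poly}(n,1/\epsilon)$ paths remain, so we can list the resulting sparse vector and prepare it directly. ∎

For fixed $\epsilon$, a constant $l_0$ suffices throughout $m\le n/(2C_2)$.

### 2. Proof of Claim 6

Feedback arc set is NP-hard on digraphs of degree at most some constant $D_0$ [17]. Place such a digraph on the first $\nu$ objects. Let $\operatorname{val}(\sigma)$ count the arcs $(i,j)$ with $\sigma(i)<\sigma(j)$. The data report every arc once per sweep, for $R=O(\nu\log\nu)$ sweeps, where $r^R\ge100\,\nu!$.

The distribution $h^{(T)}$ is the law of $X_{dT}$ under the stationary walk weighted by these likelihoods. The distribution proportional to $(h^{(T)})^2$ has the same description, with the data followed by their mirror image. In either case there are $R'\in\{R,2R\}$ sweeps and $m'\le2dT$ steps.

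Let $F$ count the steps that move one of the first $\nu$ objects. Each step does so with probability at most $\kappa\nu$. Under the unweighted walk, each $X_j$ is uniform and independent of $F$. Put $\mathcal Z=\mathbb E_{\rm unif}\,r^{R'\operatorname{val}}$.

Paths with $F=0$ have total weight $\mathcal Z\Pr(F=0)$. They give a law proportional to $r^{R'\operatorname{val}}$, which is optimal with probability at least $0.99$.

Within a sweep, each move affects at most $2D_0$ arcs. If sweep $i$ begins at time $j_i$, the likelihood of any path is therefore at most
$$r^{2D_0F}\sum_{i=1}^{R'}r^{R'\operatorname{val}(X_{j_i})}.$$
By independence, the paths with $F\ge1$ have total weight at most
$$R'\mathcal Z\Big[(1+r^{2D_0}\kappa\nu)^{m'}-1\Big].$$

Now $m'\kappa\nu\le\mathrm{poly}(\nu)\,n^{-\delta}$. Taking $n$ to be a sufficiently large polynomial in $\nu$ makes this weight at most $\mathcal Z/100$ and gives $\Pr(F=0)\ge0.99$. Measuring either target state then returns an optimal ordering with probability at least $0.9$. A state within distance $1/10$ does so with probability at least $0.8$. ∎
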